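# A Short Proof of the Wasserstein Error Bound for HFHR Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zha and Tao (2022) proved that their Hessian-Free High-Resolution (HFHR) algorithm approaches a smooth, strongly log-concave target exponentially fast in $W_2$, up to a bias of order $\sqrt d\,h$. We give a short proof with the same rate, prefactor, parameter range and bound on the dependence on the hyperparameter $\alpha$. The algorithm is compared with a stationary chain built from Gibbs sampling. The main observation is that a Gibbs step at equilibrium is exactly an implicit Euler step with a centered perturbation. No stochastic Taylor expansion or moment bound for the iterates is needed, and the third-derivative hypothesis of the original theorem is removed.

## 1 Introduction

Gradient-based samplers are usually discretized diffusions, and their cost is governed by the error that discretization leaves at long times. The HFHR algorithm (Li et al., 2022a) discretizes a diffusion derived from Nesterov's accelerated gradient method. The main guarantee for it (Li et al., 2022a, Thm. 5.2) shows that a new hyperparameter $\alpha$ raises the convergence rate while the bias remains $\mathcal O(\sqrt d\,h)$.

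The difficulty in this result is that HFHR injects noise into the position. The local error then has size $h^{3/2}$, and a first-order bias requires cancellation between steps. The original proof obtains it by mean-square analysis (Li et al., 2022b). It passes through an intermediate splitting scheme, computes weak and strong local errors for both comparisons, and bounds the moments of the iterates together with the global error. This takes seven auxiliary lemmas. It also applies Itô's formula to the gradient of the potential $f$, which requires a growth condition on $\nabla\Delta f$. We know of no other proof. Later work on HFHR treats the continuous dynamics (e.g., Wang et al., 2026) or a different discretization in total variation (e.g., Lv et al., 2026).

Two lines of research are closest to ours. The first avoids moment bounds by contracting the numerical scheme and measuring local errors at equilibrium (e.g., Dalalyan & Karagulyan, 2019; Sanz-Serna & Zygalakis, 2021). We adopt this strategy, and also its separation of centered errors from biased ones. In the second, Pedrotti & Whalley (2026) obtain a first-order bias for the unadjusted overdamped Langevin algorithm without third derivatives. They solve a discrete Poisson equation by spectral calculus. That step uses reversibility, which HFHR dynamics lacks.

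Our starting point is that the reference process need not be the diffusion being discretized. Any nearby chain that preserves the target will do. We build one from the Gibbs step known as the proximal sampler (Lee et al., 2021). Its kinship with proximal and Langevin steps is known (Chen et al., 2022; Liang & Chen, 2023). The contribution of this article is to express that kinship as an exact identity with a centered remainder (Thm. 4.1), which supplies the required cancellation directly.

Sections 2 and 3 fix the setting, Section 4 constructs the reference chain, and Section 5 states the error bound. The appendices contain all proofs. From Li et al. (2022a) we borrow the choice of norm and the algebraic cancellation behind it, which we rederive. None of their lemmas is invoked.

## 2 Background: Langevin Dynamics and the HFHR Algorithm

Let $\mu\propto e^{-f}$ on $\mathbb R^d$, $\pi=\mu\otimes\mathcal N(0,I_d)$ and $g=\nabla f$. The overdamped and underdamped Langevin dynamics are

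$$
\text{(OLD)}\quad dq=-g(q)\,dt+\sqrt2\,dW,\qquad\qquad
\text{(ULD)}\quad dq=p\,dt,\quad dp=-(\gamma p+g(q))\,dt+\sqrt{2\gamma}\,dB .
$$

We use the textbook fact that, for Lipschitz $g$, they preserve $\mu$ and $\pi$ respectively (e.g., Pavliotis, 2014).

Write $x=(q,p)$. With the force $g$ deleted, ULD has the explicit flow

$$
\phi^t(x)=S_tx+\sqrt{2\gamma}\int_0^tS_{t-s}(0,dB_s),\qquad
S_t(q,p)=\Big(q+\tfrac{1-e^{-\gamma t}}{\gamma}\,p,\ e^{-\gamma t}p\Big).
$$

For a step size $h$, define the gradient update

$$
\Psi(x)=x+hF(q),\qquad F(q)=-(\alpha g(q),\,g(q)).
$$

One iteration of the **HFHR algorithm** (Li et al., 2022a, Alg. 1) is

$$
x_{k+1}=\phi^{h/2}\Big(\Psi\big(\phi^{h/2}(x_k)\big)+(\sqrt{2\alpha h}\,\eta,\,0)\Big),\qquad \eta\sim\mathcal N(0,I_d),
$$

with all noises independent.

We group together everything that happens between two gradient updates. Define the random map

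$$
\Phi_{t,\tau}(x)=\phi^t\big(x+(\sqrt{2\tau}\,\eta,0)\big),
$$

which is $S_t$ followed by a random translation. Two consecutive half steps of $\phi$ form a full step. Hence, for $k\ge1$,

$$
x_k=\Phi_k\circ\Psi\circ\Phi_{k-1}\circ\cdots\circ\Psi\circ\Phi_0\,(x_0).\tag{1}
$$

Here the $\Phi_j$ are independent maps of the form $\Phi_{t,\tau}$. The pair $(t,\tau)$ is $(h/2,0)$ for $j=0$, $(h,\alpha h)$ for $0<j<k$, and $(h/2,\alpha h)$ for $j=k$.

## 3 Notations and Conditions

The following is assumed throughout.

**Assumption 3.1.** The function $f\in\mathcal C^1(\mathbb R^d)$ is $m$-strongly convex with $m>0$, and $g$ is $L$-Lipschitz. The parameters $\gamma>0$ and $\alpha\ge0$ satisfy $\gamma-\frac{L+m}{\gamma}\ge m\alpha$.

Set

$$
\beta=\alpha+\frac1\gamma,\qquad \lambda=m\beta,\qquad \ell=3\gamma+6\beta L,\qquad D=3\beta\sqrt{Ld},\qquad h_0=\frac{\lambda}{2\ell^2}.
$$

We always take $0<h\le h_0$. Besides the Euclidean norm $|\cdot|$, we use

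$$
|x|_*=\frac{|Tx|}{\gamma},\qquad T=\begin{bmatrix}\gamma I&I\\0&\sqrt{1+\alpha\gamma}\,I\end{bmatrix}.
$$

As in Li et al. (2022a), $\kappa'$ is the condition number of $T$. For random vectors, $\|Z\|^2=\mathbb E|Z|^2$ and $\|Z\|_*^2=\mathbb E|Z|_*^2$. The distance $W_2$ between two laws is the minimum of $\|Z-Z'\|$ over their couplings.

Given a joint law for $(Z,Z_1,Z_2,\dots)$, *applying it at $Z$* means drawing $Z_1,Z_2,\dots$ from their conditional law given $Z$, using fresh randomness. A new variable that is independent of $Z$ is then independent of all earlier variables. Likewise, one that is centered given $Z$ is centered given all earlier variables.

## 4 The Construction of a Stationary Reference Chain

Take $Q\sim\mu$, observe it with Gaussian noise of variance $\tau$, and draw $Q^+$ from the posterior. This Gibbs step preserves $\mu$, and it can be written as a perturbed implicit Euler step for OLD (proof in Appendix B.1).

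**Theorem 4.1.** *For every $\tau\ge0$ there are random vectors $Q,Q^+\sim\mu$, $\eta\sim\mathcal N(0,I_d)$ and $n$, with $\eta$ independent of $Q$, such that*

$$
Q^+=Q+n+\sqrt{2\tau}\,\eta-\tau g(Q^+),\qquad \mathbb E[n\mid Q]=0,\qquad \|n\|\le2L\tau^{3/2}\sqrt d .
$$

One step of the reference chain is this Gibbs step in the position, followed by ULD for time $t$. Both parts preserve $\pi$. The result is close to a step of the algorithm taken from a perturbed input (proof in Appendix B.2).

**Lemma 4.2.** *Let $0\le t\le h$ and $0\le\tau\le\alpha h$. There are random vectors $X,X'\sim\pi$ and $N$, and a copy $\Phi$ of $\Phi_{t,\tau}$ independent of $X$, such that*

$$
\mathbb E[N\mid X]=0,\qquad \|N\|_*^2\le\ell D^2h^3,\qquad \|X'-\Phi(X+N)\|_*\le Dh.\tag{2}
$$

*If $(t,\tau)=(h,\alpha h)$, then also*

$$
\|X'-\Psi\circ\Phi(X+N)\|_*\le\ell Dh^2.\tag{3}
$$

The perturbation $N$ may be correlated with the noise in $\Phi$. This does no harm, because $\Psi\circ\Phi_{h,\alpha h}$ is a contraction for every realization of that noise (Lemma D.1).

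## 5 Theoretical Analysis of the HFHR Algorithm

Let $\pi_k$ be the law of $x_k$ and $\mu_k$ its position marginal. Write $w_0=W_2(\pi_0,\pi)$, which we may assume finite.

**Theorem 5.1.** *Under Assumption 3.1, for all $0<h\le h_0$ and $k\ge0$,*

$$
W_2(\mu_k,\mu)\le W_2(\pi_k,\pi)\le\kappa'e^{-(\frac m\gamma+m\alpha)kh}\,w_0+Ch,\qquad
C=\frac{2\kappa'\ell}{\lambda}\,(2D+\ell w_0).\tag{4}
$$

*Moreover, if $\kappa_0'$ denotes the value of $\kappa'$ at $\alpha=0$, then*

$$
C\le\frac bm\Big(\alpha^2-\frac\alpha\gamma+\frac1{\gamma^2}\Big),\qquad
b=648\,\gamma^3\kappa_0'\,\big(\sqrt{Ld}+\gamma^2w_0\big),\tag{5}
$$

*and $b$ does not depend on $\alpha$.*

This is Theorem 5.2 of Li et al. (2022a), without its hypothesis on $\nabla\Delta f$.

**Remark 5.2.** The original constant also contains a multiple of $w_0$ (Li et al., 2022a, proof of Thm. C.1). In both versions, $C$ and $b$ are therefore $\mathcal O(\sqrt d)$ when $w_0$ is. For the bound on $W_2(\mu_k,\mu)$ this proviso can be removed. If the step size threshold may depend on $w_0$, one can take $C=5\kappa'\ell D/\lambda$ and delete the $w_0$ term from $b$ (Appendix C.2).

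Making each term in (4) at most $\epsilon/2$ gives the iteration complexity.

**Corollary 5.3.** *Let $0<\epsilon\le2Ch_0$ and $h=\epsilon/(2C)$. Then $W_2(\mu_k,\mu)\le\epsilon$ whenever*

$$
k\ge\frac{2C}{\lambda\epsilon}\log\frac{2\kappa'w_0}{\epsilon}.
$$

*For $w_0=\mathcal O(\sqrt d)$, this number is $\tilde{\mathcal O}(\sqrt d/\epsilon)$.*

## 6 Conclusion and Discussion

The HFHR error bound follows from one contraction estimate and one coupling. The Gibbs step absorbs the position noise at the price of a centered error. Along the remaining ULD step the position is differentiable in time, so a Lipschitz gradient suffices. We have not optimized the dependence on $L/m$. It remains to be seen whether the same reference chain can match the sharp dependence that Pedrotti & Whalley (2026) obtain in the overdamped case.

## A Additional Notations

Put $a=\gamma\beta=1+\alpha\gamma\ge1$ and $\rho=1-\lambda h+\ell^2h^2$. Assumption 3.1 and $h\le h_0$ give

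$$
L/\gamma\le\gamma-\lambda,\qquad \sqrt L\le\gamma,\qquad 6\lambda\le\ell,\qquad \ell h\le1,\qquad 0<1-\lambda h\le\rho\le1-\lambda h/2 .
$$

In the coordinates $u=q+p/\gamma$ and $v=p/\gamma$, we have $q=u-v$ and $|x|_*^2=|u|^2+a|v|^2$. The map $S_t$ sends $(u,v)$ to $(u,e^{-\gamma t}v)$. Hence

$$
\tfrac12|q|\le|x|_*\le|q|+2\beta|p|,\qquad |S_tx|_*\le|x|_*,\qquad |x-S_tx|_*\le\gamma t\,|x|_* .\tag{6}
$$

Since $g$ is Lipschitz and $\mu$ has Gaussian tails, integration by parts gives $\int|g|^2d\mu=\int\operatorname{div}g\,d\mu\le Ld$. Together with (6), this yields, for $Q\sim\mu$,

$$
\|g(Q)\|\le\sqrt{Ld},\qquad \|F(Q)\|_*\le D,\qquad |F(q)-F(q')|_*\le3\beta L|q-q'|\le\ell\,|x-x'|_* .\tag{7}
$$

Finally, let $c_\pm$ be the best constants in $c_-|x|\le|x|_*\le c_+|x|$, so that $\kappa'=c_+/c_-$. Taking $p=0$ shows $c_+\ge1$, and so $1/c_-\le\kappa'$.

## B Proofs for the Reference Chain

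### B.1 Proof of Theorem 4.1

If $\tau=0$, take $Q^+=Q$ and $n=0$. Otherwise let $Y=Q+\sqrt\tau\,\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of $Q\sim\mu$. The law of $Q$ given $Y$ has density proportional to $\exp(-f(q)-|q-Y|^2/2\tau)$.

Conditionally on $(Q,\xi)$, let $(U_s)_{s\le0}$ be the stationary OLD for this law, run at speed $\tau$:

$$
dU_s=\big(Y-U_s-\tau g(U_s)\big)\,ds+\sqrt{2\tau}\,dW_s .
$$

The increments of $W$ are Brownian conditionally on $(Q,\xi)$, so they are independent of $(Q,\xi)$. Each pair $(U_s,Y)$ has the law of $(Q,Y)$. In particular, $U_s\sim\mu$ and $\|U_s-Y\|=\sqrt{\tau d}$.

Integrating $d\big(e^s(U_s-Y)\big)$ over $(-\infty,0]$ gives

$$
U_0=Y+\sqrt{2\tau}\int_{-\infty}^0e^s\,dW_s-\tau\int_{-\infty}^0e^sg(U_s)\,ds .
$$

This is the claimed identity, with

$$
Q^+=U_0,\qquad \eta=\frac{\xi}{\sqrt2}+\int_{-\infty}^0e^s\,dW_s,\qquad n=\tau\int_{-\infty}^0e^s\big(g(U_0)-g(U_s)\big)\,ds .
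$$

The vector $\eta$ is independent of $Q$ and is centered Gaussian with covariance $\frac12I+\frac12I$. Given $(Q,\xi)$, the vectors $U_0$ and $U_s$ have the same law, so $\mathbb E[n\mid Q,\xi]=0$. Finally, $\|U_0-U_s\|\le2\sqrt{\tau d}$ gives $\|n\|\le2L\tau^{3/2}\sqrt d$. ∎

### B.2 Proof of Lemma 4.2

Let $X=(Q,P)\sim\pi$. Apply Theorem 4.1 at $Q$ and set $N=(n,0)$. Then $\mathbb E[N\mid X]=0$ and $\|N\|_*^2\le4L^2\beta^3h^3d\le\ell D^2h^3$.

Since $P$ is independent of $Q^+$, we have $(Q^+,P)\sim\pi$. Run ULD $(q_s,p_s)$ from this point with a fresh Brownian motion $B$, and set $X'=(q_t,p_t)$. Every $(q_s,p_s)$ has law $\pi$.

Build $\Phi$ from $\eta$ and $B$, and write $\hat X=(\hat q,\hat p)=\Phi(X+N)$. Variation of constants, Theorem 4.1 and $S_t(q,0)=(q,0)$ give

$$
X'-\hat X=-\big(\tau g(q_0),0\big)-\int_0^tS_{t-s}\big(0,g(q_s)\big)\,ds .\tag{8}
$$

By (6) and (7), this has norm at most $(\tau+2\beta t)\sqrt{Ld}\le Dh$, which proves (2).

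Now let $(t,\tau)=(h,\alpha h)$. Subtracting $hF(\hat q)$ from (8) gives

$$
X'-\Psi(\hat X)=h\big(F(q_0)-F(\hat q)\big)+\int_0^h\big(0,\,g(q_0)-g(q_s)\big)\,ds+\int_0^h(I-S_{h-s})\big(0,g(q_s)\big)\,ds .
$$

Because $dq_s=p_s\,ds$, we have $\|q_s-q_0\|\le h\sqrt d$. By (2) and (6), $\|q_h-\hat q\|\le2Dh$. Using (6) and (7) on the three terms in turn,

$$
\begin{aligned}
\|X'-\Psi(\hat X)\|_*&\le3\beta L(\sqrt d+2D)h^2+2\beta L\sqrt d\,h^2+2\beta\gamma\sqrt{Ld}\,h^2\\
&\le(2\sqrt L+\gamma+6\beta L)\,Dh^2\le\ell Dh^2 .
\end{aligned}
$$

This proves (3). ∎

## C Long Time Error of the HFHR Algorithm

### C.1 Proof of Theorem 5.1

The case $k=0$ of (4) holds because $\kappa'\ge1$, so fix $k\ge1$.

**Coupling.** Choose $X_0\sim\pi$ with $\|x_0-X_0\|=w_0$. For $j=0,\dots,k$, apply Lemma 4.2 at $X_j$, with the parameters listed after (1), to obtain $\Phi_j$, $N_j$ and $X_{j+1}\sim\pi$. Define

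$$
y_0=x_0,\qquad y_{j+1}=\Psi\circ\Phi_j(y_j)\quad(j<k),\qquad r_j=\|y_j-X_j\|_* .
$$

Each $\Phi_j$ is independent of all earlier variables. By (1), we may therefore take $x_k=\Phi_k(y_k)$.

**The first and last steps.** Each $\Phi_j$ is nonexpansive by (6), and $\|N_j\|_*\le Dh$. So (2) gives

$$
\|\Phi_j(y_j)-X_{j+1}\|_*\le r_j+2Dh .\tag{9}
$$

By (7), $\Psi$ is $(1+\ell h)$-Lipschitz and $\|\Psi(X_1)-X_1\|_*\le Dh$. With (9) for $j=0$, this gives $r_1\le(1+\ell h)r_0+5Dh$.

**The full steps.** Let $0<j<k$. The vector $N_j$ is centered given $(y_j,X_j)$, hence orthogonal to $y_j-X_j$. Lemma D.1, (2) and (3) give

$$
r_{j+1}\le\rho\,\|y_j-X_j-N_j\|_*+\ell Dh^2\le\rho\sqrt{r_j^2+\ell D^2h^3}+\ell Dh^2 .
$$

We claim that, for $1\le j\le k$,

$$
r_j\le\bar r_j:=\rho^{j-1}(1+\ell h)\,r_0+\frac{3\ell D}{\lambda}\,h .
$$

This holds for $j=1$ because $\ell\ge6\lambda$. Suppose it holds for some $j<k$. Since $\bar r_j\ge Dh$, the square root above is at most $\bar r_j+\frac12\ell Dh^2$. Then $1-\rho\ge\lambda h/2$ gives $r_{j+1}\le\rho\bar r_j+\frac32\ell Dh^2\le\bar r_{j+1}$, which proves the claim.

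Now (9) for $j=k$ and $r_0\le c_+w_0$ yield

$$
\|x_k-X_{k+1}\|_*\le\rho^{k-1}(1+\ell h)\,c_+w_0+\frac{4\ell D}{\lambda}\,h .\tag{10}
$$

**The rate.** Factoring a difference of powers gives $\rho^k-(1-\lambda h)^k\le\ell^2h^2\sum_{i\ge0}(1-\lambda h)^i=\ell^2h/\lambda$. Hence

$$
\rho^{k-1}(1+\ell h)\le\rho^k+2\ell h\le e^{-\lambda kh}+2\ell^2h/\lambda .
$$

Insert this in (10) and divide by $c_-$. Since $X_{k+1}\sim\pi$, this proves (4).

**The dependence on $\alpha$.** From $\gamma\beta\ge1$ and $L\le\gamma^2$ we get $\ell\le9\gamma^2\beta$. The matrix $T$ is $\operatorname{diag}(I,\sqrt a\,I)$ times its value at $\alpha=0$, so $\kappa'\le\sqrt a\,\kappa_0'\le\gamma\beta\kappa_0'$. Therefore

$$
C\le2\gamma\beta\kappa_0'\cdot\frac{9\gamma^2}{m}\cdot9\beta\big(\sqrt{Ld}+\gamma^2w_0\big)=\frac bm\cdot\frac{\beta^2}{4}.
$$

Finally, $\alpha^2-\frac\alpha\gamma+\frac1{\gamma^2}=\frac{\beta^2}{4}+\frac34\big(\alpha-\frac1\gamma\big)^2$, which proves (5). ∎

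### C.2 Proof of Remark 5.2

This refinement is not needed for Theorem 5.1. Let $c=\max_{x\ne0}|q|/|x|_*$. No vector $(q,0)$ is an eigenvector of $T^\top T$, so $c<1/c_-$. Write $cc_+=\kappa'e^{-2\theta}$ with $\theta>0$, and take $h$ small enough that $(1+\ell h)/\rho\le e^\theta$. Then (10) gives

$$
W_2(\mu_k,\mu)\le\kappa'e^{-\theta}\rho^kw_0+4\kappa'\ell Dh/\lambda .
$$

If $k\ell^2h^2\le\theta$, then $e^{-\theta}\rho^k\le e^{-\lambda kh}$. Otherwise $\rho^kw_0\le e^{-\lambda\theta/(2\ell^2h)}w_0$, which is at most $\ell Dh/\lambda$ for all $h$ below a threshold independent of $k$. In both cases the bound holds with $C=5\kappa'\ell D/\lambda$. The last step of C.1 shows that this constant satisfies (5) with the $w_0$ term deleted. ∎

## D An Auxiliary Lemma and Its Proof

**Lemma D.1.** *Every realization $\Phi$ of $\Phi_{h,\alpha h}$ satisfies*

$$
|\Psi\circ\Phi(x)-\Psi\circ\Phi(x')|_*\le\rho\,|x-x'|_*\qquad\text{for all }x,x'.
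$$

*Proof.* Let $z=\Phi(x)-\Phi(x')=S_h(x-x')$ have coordinates $(u,v)$. Then $|x-x'|_*^2=|u|^2+e^{2\gamma h}a|v|^2$.

The positions of $\Phi(x)$ and $\Phi(x')$ differ by $u-v$. Their gradients therefore differ by $\delta=H(u-v)$ for some symmetric $H$ with $mI\preceq H\preceq LI$. (For $f\in\mathcal C^2$, average the Hessian along the segment. In general, mollify $f$ and take a limit point of these matrices.)

The corresponding difference $z'$ of the values of $F$ has coordinates $-(\beta\delta,\delta/\gamma)$. By the symmetry of $H$, and because $\beta L=aL/\gamma\le a(\gamma-\lambda)$,

$$
\langle z,z'\rangle_*=-\beta\langle u+v,H(u-v)\rangle=-\beta\langle u,Hu\rangle+\beta\langle v,Hv\rangle\le-\lambda|u|^2+(\gamma-\lambda)\,a|v|^2 .
$$

Also $|z'|_*\le\ell|z|_*\le\ell|x-x'|_*$ by (6) and (7). Using $1+s\le e^s$, we obtain

$$
\begin{aligned}
|z+hz'|_*^2&\le e^{-2\lambda h}|u|^2+e^{2(\gamma-\lambda)h}a|v|^2+\ell^2h^2|x-x'|_*^2\\
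&=\big(e^{-2\lambda h}+\ell^2h^2\big)\,|x-x'|_*^2 .
\end{aligned}
$$

Since $e^{-2\lambda h}\le1-2\lambda h+2\lambda^2h^2$ and $2\lambda^2\le\ell^2$, the factor in parentheses is at most $2\rho-1\le\rho^2$. ∎
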